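# Gaussian Noise Anchors Optimize Linear Objectives over Any Bounded, Exactly Trained Flow Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-space reinforcement learning (RL) adapts a frozen flow-matching policy by choosing the latent from which an action is generated. Existing guarantees either assume that good latents are available or pay a factor $1/p$ to find a behavior of base probability $p$. We show that objectives linear in the action require no search. Consider the exact flow-matching decoder of any action distribution whose support has diameter $D$, in any dimension. Shift the Gaussian noise by $O\big((D/\varepsilon)\sqrt{\log(1/p)}\big)$ in a direction $u$. With constant probability, a single decoded action then comes within $\varepsilon$ of the top $p$-quantile in direction $u$. This shift is optimal in the worst case up to a universal constant, and the dimension-free guarantee fails at every isotropic noise scale other than one. Versions of the guarantee hold for reflowed and Euler decoders. For linear MDPs whose features are affine in the action, we obtain $\sqrt K$ regret over $K$ episodes using polynomially many forward decoder calls and no coverage coefficient. On an instance of this class, sample-and-rank methods and learners that observe only latents and rewards need exponentially many decodings. All results assume the population-optimal velocity field.

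## 1 Introduction

A flow-matching policy turns Gaussian noise into an action by a deterministic map. An RL agent can therefore improve a frozen policy by selecting its noise (Wagenmaker et al., 2025). The difficulty is exploration. A useful behavior may have very small probability under the base policy, and the latents that produce it may form an irregular set.

Qi et al. (2026) address this with AnchorQ. Their method places a few latent *anchors* associated with directional motions, draws Gaussian *particles* around them, and lets a critic combine and select candidates. It performs well empirically. Its analysis, however, uses no property of the flow. The loss from staying near the anchors enters as an unknown support gap, and the particle count in its coverage bound is exponential in the latent dimension.

This leaves a basic question open: *why should a few directional anchors give access to behaviors that the base policy almost never produces?* For an arbitrary generator they need not. The flow map is in general not the gradient of a convex function (Lavenant and Santambrogio, 2022), and it is discontinuous when the actions form separated modes.

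We prove that the flow nevertheless has a universal directional structure. Let $T$ be the exact decoder of an action law $\mu$ whose support has diameter at most $D$. For independent $A\sim\mu$ and $\xi\sim\mathcal N(0,I)$, every anchor $\delta$, and every $\beta>0$,
$$
\mathbb E\exp\big(\beta\,\langle\delta,\;A-T(\delta+\xi)\rangle\big)\le \exp(4\beta^2D^2).\tag{1}
$$
The right side depends on neither the dimension nor the length of $\delta$. As the anchor grows, the decoded action is therefore forced into the far upper tail of $\mu$ in the anchor's direction.

**Contributions.**

- **A dimension-free steering inequality.** We prove (1) for all compactly supported action laws, and show that reflow preserves it. The $J$-step Euler decoder satisfies it at $\beta=J-1$ (Theorem 1).
- **The necessary anchor length and particle scale.** For the exact decoder, the resulting anchor length is optimal in the worst case. At any fixed particle scale $\sigma\ne1$, all anchors shorter than a multiple of $\sqrt d$ can miss a behavior of base probability $1/2$ (Theorem 2).
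- **Sample-efficient RL without coverage.** In linear MDPs with action-affine features, critic-placed anchors compete with every policy at a price polynomial in its KL divergence from the base policy (Theorem 3). Two standard ways of using the decoder are exponentially less efficient (Theorem 4).

## 2 Related Work

**Steering frozen policies through noise.** DSRL learns a latent policy (Wagenmaker et al., 2025). Flow reversal obtains latents from reference actions (Tang et al., 2026), and AnchorQ uses these latents as anchors. The closest guarantee we know for noise-only access is that of LoRN (Liu et al., 2026): a random rank-$r$ subspace misses a good set of mass $p$ with probability at most $(1-p)^r$. That bound allows any objective but needs $r$ of order $1/p$. For linear objectives we use one direction and one decoding. LoRN also observes that some policies tolerate only a narrow range of noise scales. Pechler et al. (2026) fit a Gaussian noise actor and list its expressiveness as a limitation. Theorems 1 and 2 quantify what a shift of its mean can achieve.

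**Reward tilting and coverage.** Moitra, Risteski and Rohatgi (2026) sample linear tilts of any bounded law by modifying the score at every noise level. Their conclusion is distributional, and it uses access to the interior of the sampler. We change only the initial noise and control the objective value. Foster, Mhammedi and Rohatgi (2025) show that coverage lower-bounds the computation needed for exploration with a sampling oracle. In our setting, control of the seed removes this cost.

**Geometry of the flow map.** After a change of variables, the exact decoder is the heat-flow map of Kim and Milman (2012). Its known Lipschitz bounds require convexity or smoothing assumptions and can be exponential in $D^2$ (Mikulincer and Shenfeld, 2023). Pierret et al. (2026) study its cells for finitely supported targets. Liu, Gong and Liu (2023) prove that rectification does not increase convex transport costs. We use their Jensen argument in Lemma 1 and in the reflow statement.

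## 3 Value Learning with Directional Anchors

### 3.1 The frozen decoder

Fix a state, and let $\mu$ be its action law on $\mathbb R^d$. Write $\mathcal A$ for the convex hull of its support, and assume $\operatorname{diam}\mathcal A\le D$. Let $\gamma=\mathcal N(0,I_d)$. For independent $Z\sim\gamma$ and $A\sim\mu$, the population flow-matching equation is
$$
\dot x_t=\mathbb E[A-Z\mid (1-t)Z+tA=x_t],\qquad x_0=z.\tag{2}
$$
We consider three decoders.

- The **exact decoder** is $T(z)=\lim_{t\uparrow1}x_t$. The limit exists almost everywhere, and $T(Z)\sim\mu$. Where it does not exist, we assign any fixed supported action.
- A **reflowed decoder** is obtained by solving (2) for the coupling $(Z,T(Z))$, possibly repeatedly. We assume that each such flow has absolutely continuous paths on $[0,1]$ and the marginals of its linear interpolation.
- The **Euler decoder** applies $J\ge2$ equal Euler steps to (2).

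### 3.2 Directional anchors and unit particles

To increase $\langle u,a\rangle$, we choose an anchor $\delta=\tau u$, draw one particle $\xi\sim\gamma$, and decode $\delta+\xi$. This uses neither flow reversal nor differentiation of the decoder. For the exact decoder, the action lies in the support of $\mu$ almost surely. By data processing, its law has KL divergence at most $\|\delta\|^2/2$ from $\mu$.

We call a decoder **$\beta$-steerable** if it satisfies (1) at that value of $\beta$ for every $\delta\in\mathbb R^d$.

### 3.3 Action selection and critic training

Consider an episodic MDP with horizon $H$, a fixed initial state $s_1$, and a standard Borel state space. State $s$ has base law $\mu_s$, action set $\mathcal A_s=\operatorname{conv}\operatorname{supp}\mu_s$ of diameter at most $D$, and decoder $T_s$. All objects are measurable. The learner acts only by decoding latents.

**Assumption 1 (Action-affine linear MDP).** There are known features $\phi(s,a)=\phi_0(s)+B(s)a\in\mathbb R^{d_\phi}$, with $\|\phi(s,a)\|\le1$ on $\mathcal A_s$ and $\|B(s)\|_{\rm op}\le G$, such that
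$$
r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1],\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\Psi_h(\cdot)\rangle .
$$
The unknown parameters satisfy $\|\theta_h\|\le\sqrt{d_\phi}$ and $\|\int f\,d\Psi_h\|\le\sqrt{d_\phi}$ whenever $|f|\le1$.

This is the linear MDP of Jin et al. (2020), with the added requirement that features are affine in the action. Our algorithm follows their least-squares value iteration. As in Dani, Hayes and Kakade (2008), it encloses the confidence ellipsoid in a cross-polytope. Each vertex supplies one anchor.

**Algorithm 1 (anchor scale $\tau$, confidence radius $b$).**

*Subroutine* $\mathrm{Select}(W,s)$, for $W=(w_c)_{c\le 2d_\phi}$:

1. For every $c$, draw a fresh $\xi_c\sim\gamma$ and decode $a_c=T_s(\tau B(s)^\top w_c+\xi_c)$.
2. Choose $c$ maximizing $\langle w_c,\phi(s,a_c)\rangle$. Return $a_c$ and the score $Y$, defined as this maximum clipped to $[0,H]$.

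*Episode* $k=1,\dots,K$, writing $\phi_h^i=\phi(s_h^i,a_h^i)$:

1. **Fit the critic.** For $h=H,\dots,1$, obtain a fresh score $Y^i$ from $\mathrm{Select}(W_{h+1}^k,s_{h+1}^i)$ for each $i<k$, with $Y^i=0$ if $h=H$. Set
$$
\Sigma_h^k=I+\sum_{i<k}\phi_h^i\phi_h^{i\top},\qquad w_h^k=(\Sigma_h^k)^{-1}\sum_{i<k}\phi_h^i(r_h^i+Y^i).
$$
Let $W_h^k$ consist of the vectors $w_h^k\pm b\sqrt{d_\phi}\,(\Sigma_h^k)^{-1/2}e_j$ for $j\le d_\phi$.
2. **Act.** For $h=1,\dots,H$, execute the action returned by $\mathrm{Select}(W_h^k,s_h^k)$.

### 3.4 Directional anchors remove the coverage cost

We state the results here and prove them in the appendices.

**Steering: one decoding reaches the upper tail.**

**Theorem 1 (Steering inequality).** Let $\mu$ be any probability measure on $\mathbb R^d$ whose support has diameter at most $D$.

*a.* The exact decoder is $\beta$-steerable for every $\beta>0$.

*b.* So is every reflowed decoder.

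*c.* The $J$-step Euler decoder is $(J-1)$-steerable.

**Corollary 1 (Comparators, rare actions, and tracking).** Let $T$ be an exact or reflowed decoder.

*a.* For every anchor $\delta$, action law $\rho\ll\mu$, and particle law $\nu\ll\gamma$,
$$
\big\langle\delta,\ \mathbb E_{a\sim\rho}\,a-\mathbb E_{\xi\sim\nu}T(\delta+\xi)\big\rangle\le4D\sqrt{\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\nu\|\gamma)} .
$$

*b.* Let $\|u\|=1$ and $\mu\{a:\langle u,a\rangle\ge t\}\ge p>0$. For $\tau,\varepsilon>0$ and $\xi\sim\gamma$,
$$
\mathbb P\big(\langle u,T(\tau u+\xi)\rangle\le t-\varepsilon\big)\le p^{-1}\exp\!\Big(-\frac{\tau^2\varepsilon^2}{16D^2}\Big).
$$
Thus $\tau=(4D/\varepsilon)\sqrt{\log(1/(p\alpha))}$ gives failure probability at most $\alpha$.

*c.* At times $i=1,\dots,n$, let a base law $\mu_i$ of diameter at most $D$, with decoder $T_i$, and a reference $a_i^{\rm ref}$ be chosen from the past. Suppose $a_i^{\rm ref}$ is the mean of a law $\rho_i$ with $\mathrm{KL}(\rho_i\|\mu_i)\le L$, where $L>0$. Starting from $\delta_1=0$, with fresh $\xi_i\sim\gamma$, set
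$$
a_i=T_i(\delta_i+\xi_i),\qquad \delta_{i+1}=\delta_i+\tfrac{8\sqrt L}{D}\,(a_i^{\rm ref}-a_i).
$$
Then $\mathbb E\|\sum_{i\le n}(a_i-a_i^{\rm ref})\|^2\le2nD^2$.

Part *a* bounds the support gap for a linear objective. With unit particles, an anchor of length $\tau$ loses at most $4D\sqrt L/\tau$ against every law within KL divergence $L$ of the base policy. At $L=0$, it says that shifting the noise never lowers the expected action in the direction of the shift.

**Sharpness: anchor length and particle scale.**

**Theorem 2 (Necessary length and scale).** The following hold for exact decoders of laws with $D=2$, with $\xi\sim\gamma$.

*a.* There are universal $c,n_0>0$ with the following property. For every $n\ge n_0$ and $\varepsilon\in(0,1]$, some law on $\mathbb R^{n+1}$ has an atom of mass $p\in[e^{-121n},e^{-120n}]$ that exceeds all other supported actions by $\varepsilon$ in a unit direction. Every anchor, in any direction, with
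$$
\|\delta\|\le \frac{D\sqrt{\log(1/p)}}{44\,\varepsilon}
$$
has $T(\delta+\xi)$ equal to that atom with probability at most $e^{-cn}$.

*b.* Fix $\sigma\ge0$ with $\sigma\neq1$. There are $c,\varepsilon>0$, depending only on $\sigma$, such that the following holds for all large $d$. Some law on $\mathbb R^d$ has first coordinate equal to $0$ or $\varepsilon$, each with probability $1/2$. Yet for every $\|\delta\|\le c\sqrt d$, with probability at least $1-e^{-cd}$, the first coordinate of $T(\delta+\sigma\xi)$ equals $0$ if $\sigma<1$ and $\varepsilon$ if $\sigma>1$. For $\sigma<1$, with probability at least $1-Me^{-cd}$, the entire convex hull of $\delta$ and $M$ such particles decodes to the action $0$.

*c.* Some three-point law in the plane has positive mean in a unit direction $u$, yet $T(\tau u)=0$ for every $\tau$.

Part *a* matches Corollary 1*b* up to a universal constant. Since $\mathrm{KL}(\mathcal N(0,\sigma^2I)\|\gamma)$ has order $d$ for fixed positive $\sigma\ne1$, part *b* shows that the second term in Corollary 1*a* is needed. Its convex-hull statement covers the value-weighted barycenters of AnchorQ, for any critic, provided the anchors are this short. Part *c* shows that the particle cannot be omitted. These are worst-case statements, and smaller scales can work well on particular tasks (Pechler et al., 2026).

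**Sample efficiency: regret against rare policies.** For a Markov policy $\pi$ acting in the sets $\mathcal A_s$, define
$$
L(\pi)=\mathbb E^\pi\sum_{h=1}^H\mathrm{KL}\big(\pi_h(\cdot\mid s_h)\,\|\,\mu_{s_h}\big),\qquad
\mathrm{Reg}_K(\pi)=KV_1^\pi(s_1)-\sum_{k,h}r_h^k .
$$
If $\pi$ conditions the base policy on an event of probability at least $p$ at each step, then $L(\pi)\le H\log(1/p)$.

**Theorem 3 (Regret without coverage).** Suppose Assumption 1 holds and every $T_s$ is $\beta$-steerable with values in $\mathcal A_s$. Fix $\alpha\in(0,1)$ and $\tau>0$, and set $\iota=\log(2d_\phi HK(2+\tau G)/\alpha)$. Run Algorithm 1 with $b=C_0d_\phi H\sqrt\iota$, where $C_0$ is a sufficiently large universal constant. With probability at least $1-\alpha$, simultaneously for all $\pi$,
$$
\mathrm{Reg}_K(\pi)\le Cd_\phi^2H^2\iota\sqrt K+\frac K\tau\Big(\frac{L(\pi)+H}{\beta}+4\beta HD^2\Big),
$$
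where $C$ is universal. The algorithm makes at most $2d_\phi HK^2$ forward decoder calls. For exact or reflowed decoders and $\tau=D\sqrt K$, the second term can be replaced by $4\sqrt{KH(H+L(\pi))}$.

We compare with two restricted learners. A *latent-only learner* chooses latents using only its previous latents and rewards, as when a critic $Q(s,z)$ is fitted without using the decoded action. A *sample-and-rank learner* executes only actions drawn independently from the base policy.

**Theorem 4 (Exponential separation).** There is a universal $c>0$ such that, for all large $d$, a family of one-step problems with exact decoders has the following properties. It satisfies Assumption 1 with $d_\phi=d+1$, $D=2$ and $G\le1$, and each problem has an optimal policy with $L(\pi^\star)=O(d)$.

*a.* Every latent-only learner has $\mathbb E\,\mathrm{Reg}_K(\pi^\star)\ge K/4$ on some problem, if $K\le e^{cd}$.

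*b.* Every sample-and-rank learner using at most $e^{cd}$ samples has $\mathbb E\,\mathrm{Reg}_K(\pi^\star)\ge K/4$, even if it knows the reward.

On every problem in this family, Theorem 3 gives regret $\widetilde O(d^2\sqrt K)$.

## 4 Conclusion

The noise space of a bounded, exactly trained flow policy has a universal directional structure. A unit Gaussian cloud around a long anchor approximately maximizes the corresponding linear function of the action, and the required anchor length depends on rarity only through $\sqrt{\log(1/p)}$. This is enough for efficient exploration in action-affine linear MDPs.

**Future work.** The guarantee does not extend to arbitrary objectives. Let $\mu$ put mass $p$ at $0$ and split the rest equally between $\pm1$. The decoder is then monotone and odd, so the latents decoding to $0$ form a centered interval of Gaussian mass $p$. No shift increases that mass. Reaching such interior behaviors needs another mechanism. We also do not treat velocity estimation error, which may matter at the long anchors used by Algorithm 1.

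## A Overview of the Proofs

The proof of Theorem 1 splits the flow at a signal-to-noise ratio $\lambda$.

**Early motion follows the anchor.** An energy inequality shows that the displacement up to $\lambda$ is nearly optimal in the direction of the whole latent $\delta+\xi$. A comparison of posteriors then removes the contribution of $\xi$ without paying for the dimension.

**Later motion preserves this progress.** Under the base noise, the remaining motion is an average of conditional expectations of a standard Gaussian. Its exponential moment in direction $\delta$ is therefore at most $e^{\|\delta\|^2/2}$. This factor cancels exactly against the normalization of the shifted Gaussian density.

The argument never compares two trajectories, so it needs no stability estimate for the flow. Appendix B carries it out. Appendices C, D and E prove Theorems 2, 3 and 4.

## B The Steering Inequality

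### B.1 Signal-to-noise coordinates

The state is fixed in this appendix, and $s$ denotes a time variable. Put $\lambda=t/(1-t)$ and $y_\lambda=x_t/(1-t)$. Define
$$
F_\lambda(y)=\log\int e^{\lambda\langle y,a\rangle-\lambda^2\|a\|^2/2}\mu(da),\qquad \Lambda(\theta)=\log\int e^{\langle\theta,a\rangle}\mu(da).
$$
The posterior of $A$ given $Z+\lambda A=y$ has density $\exp(\lambda\langle y,a\rangle-\lambda^2\|a\|^2/2-F_\lambda(y))$ with respect to $\mu$. Let $m_\lambda(y)\in\mathcal A$ be its mean and $\mathrm{Cov}_\lambda(y)$ its covariance. Equation (2) becomes
$$
\frac{dy_\lambda}{d\lambda}=m_\lambda(y_\lambda),\qquad y_0=z.\tag{3}
$$
This field is smooth and bounded, with Jacobian $\lambda\,\mathrm{Cov}_\lambda$, so its flow is global. The laws of $y_\lambda(Z)$ and $Z+\lambda A$ solve the same continuity equation and hence coincide.

Set $e_\lambda(y)=y-\lambda m_\lambda(y)=\mathbb E[Z\mid Z+\lambda A=y]$. Then $\frac{d}{d\lambda}(y_\lambda/\lambda)=-e_\lambda(y_\lambda)/\lambda^2$. Under the base noise, $\mathbb E\|e_\lambda(y_\lambda)\|\le\sqrt d$, so this derivative is almost surely integrable at infinity. Consequently $T(z)=\lim y_\lambda/\lambda$ exists almost everywhere, has law $\mu$, and satisfies
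$$
y_\lambda-\lambda T(z)=\int_\lambda^\infty e_s(y_s)\,\frac{\lambda\,ds}{s^2}.\tag{4}
$$

Write $v_\lambda=y_\lambda-z=\int_0^\lambda m_s(y_s)\,ds\in\lambda\mathcal A$. For any $v\in\lambda\mathcal A$, completing the square shows that the posterior at $z+v$ is proportional to
$$
\exp\big(\lambda\langle z,a\rangle-\tfrac12\|v-\lambda a\|^2\big)\,\mu(da),\qquad\text{where }\|v-\lambda a\|\le\lambda D.\tag{5}
$$
Finally, fix $\delta$. Let $\mu^s\propto e^{s\langle\delta,a\rangle}\mu(da)$, and denote its mean by $\bar a_s=\nabla\Lambda(s\delta)\in\mathcal A$.

### B.2 Technical lemmas

**Lemma 1 (Later motion).** For $z=\delta+\xi$ with $\xi\sim\gamma$, and every $\lambda>0$,
$$
\mathbb E\exp\langle\delta,v_\lambda-\lambda T(z)\rangle\le1 .
$$

*Proof.* First start the flow at $Z\sim\gamma$. The weights in (4) integrate to one. Jensen's inequality, marginal preservation, and conditional Jensen give
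$$
\mathbb E\,e^{\langle\delta,y_\lambda-\lambda T\rangle}
\le\int_\lambda^\infty\mathbb E\,e^{\langle\delta,\mathbb E[Z\mid Z+sA]\rangle}\frac{\lambda\,ds}{s^2}\le e^{\|\delta\|^2/2}.
$$
Substituting $y_\lambda=Z+v_\lambda$ yields
$$
\mathbb E\big[e^{\langle\delta,Z\rangle-\|\delta\|^2/2}\,e^{\langle\delta,v_\lambda(Z)-\lambda T(Z)\rangle}\big]\le1 .
$$
The first factor is the density of $\mathcal N(\delta,I)$ with respect to $\gamma$. ∎

**Lemma 2 (Correlation with the particle).** Let $s\ge0$ and $\lambda>0$. Let $v$ be any measurable function of $\xi\sim\gamma$ with values in $s\mathcal A$. Then
$$
\log\mathbb E\exp\big(\lambda\langle\xi,m_s(\delta+\xi+v)-\bar a_\lambda\rangle\big)\le c_s:=\tfrac12D^2\big(s^2+(\lambda+s)^2\big).
$$

*Proof.* By (5), the posterior is proportional to $\exp(s\langle\xi,a\rangle-\frac12\|v-sa\|^2)\,\mu^s(da)$. By Jensen's inequality, its normalizer is at least $\exp(s\langle\xi,\bar a_s\rangle-s^2D^2/2)$. Its density with respect to $\mu^s$ is therefore at most $\exp(s\langle\xi,a-\bar a_s\rangle+s^2D^2/2)$. Applying Jensen under the posterior,
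$$
e^{\lambda\langle\xi,m_s-\bar a_\lambda\rangle}\le e^{s^2D^2/2}\int e^{\langle\xi,\ \lambda(a-\bar a_\lambda)+s(a-\bar a_s)\rangle}\mu^s(da).
$$
None of $\mu^s$, $\bar a_s$, $\bar a_\lambda$ depends on $\xi$. The vector paired with $\xi$ has norm at most $(\lambda+s)D$. Integrating over $\xi$ proves the claim. ∎

**Lemma 3 (Early motion).** For $z=\delta+\xi$ with $\xi\sim\gamma$, and every $\lambda>0$,
$$
\mathbb E\exp\big(\Lambda(\lambda\delta)-\langle\delta,v_\lambda\rangle\big)\le\exp\big(\tfrac{11}6\lambda^2D^2\big).
$$

*Proof.* We have $\nabla F_\lambda=\lambda m_\lambda$ and
$$
\partial_\lambda F_\lambda=\langle y,m_\lambda\rangle-\lambda\big(\|m_\lambda\|^2+\operatorname{tr}\mathrm{Cov}_\lambda\big).
$$
Along (3), therefore,
$$
\frac d{d\lambda}\Big(F_\lambda(y_\lambda)-\tfrac12\|y_\lambda\|^2\Big)=-\lambda\operatorname{tr}\mathrm{Cov}_\lambda(y_\lambda)\le0 .
$$
Since $F_0=0$, this gives $F_\lambda(z+v_\lambda)\le\langle z,v_\lambda\rangle+\frac12\|v_\lambda\|^2$. Completing the square as in (5) gives $F_\lambda(z+v_\lambda)\ge\frac12\|v_\lambda\|^2+\Lambda(\lambda z)-\frac12\lambda^2D^2$. Hence, for every $z$,
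$$
\Lambda(\lambda z)\le\langle z,v_\lambda\rangle+\tfrac12\lambda^2D^2.\tag{6}
$$
By convexity,
$$
\Lambda(\lambda\delta+\lambda\xi)\ge\Lambda(\lambda\delta)+\lambda\langle\xi,\bar a_\lambda\rangle.\tag{7}
$$
Set $X_s=\lambda\langle\xi,m_s(y_s)-\bar a_\lambda\rangle$. Combining (6) and (7),
$$
\Lambda(\lambda\delta)-\langle\delta,v_\lambda\rangle\le\tfrac12\lambda^2D^2+\frac1\lambda\int_0^\lambda X_s\,ds .
$$
Lemma 2 applies to $X_s$ with $v=v_s$. Jensen's inequality then gives
$$
\mathbb E\exp\Big(\frac1\lambda\int_0^\lambda(X_s-c_s)\,ds\Big)\le\frac1\lambda\int_0^\lambda\mathbb Ee^{X_s-c_s}ds\le1 .
$$
Finally, $\lambda^{-1}\int_0^\lambda c_s\,ds=\frac43\lambda^2D^2$ and $\frac43+\frac12=\frac{11}6$. ∎

Inequality (6) is a continuous-time relative of the be-the-leader inequality (Kalai and Vempala, 2005).

### B.3 Proof of Theorem 1

By independence, (1) is equivalent to
$$
\mathbb E\exp\big(\Lambda(\beta\delta)-\beta\langle\delta,T(\delta+\xi)\rangle\big)\le e^{4\beta^2D^2}.\tag{8}
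$$

**Part *a*.** Take $\lambda=2\beta$. Convexity and $\Lambda(0)=0$ give $\Lambda(\beta\delta)\le\frac12\Lambda(\lambda\delta)$. The exponent on the left of (8) is thus at most
$$
\tfrac12\big(\Lambda(\lambda\delta)-\langle\delta,v_\lambda\rangle\big)+\tfrac12\langle\delta,v_\lambda-\lambda T\rangle .
$$
By Cauchy–Schwarz and Lemmas 1 and 3, the expectation is at most $\exp(\frac{11}{12}\lambda^2D^2)=\exp(\frac{11}3\beta^2D^2)$.

**Part *b*.** For any decoder,
$$
\mathbb Ee^{-\beta\langle\delta,T(\delta+\xi)\rangle}=e^{-\|\delta\|^2/2}\,\mathbb Ee^{\langle\delta,Z-\beta T(Z)\rangle}.
$$
It therefore suffices to show that rectifying a coupling $(Z,A)$ does not increase $\mathbb Ee^{\langle\delta,Z-\beta A\rangle}$.

Let $x_t$ be the rectified path. Let $\hat z_t$ and $\hat a_t$ be the conditional means of $Z$ and $A$ given $(1-t)Z+tA=x_t$. Then $x_t=(1-t)\hat z_t+t\hat a_t$ and $\dot x_t=\hat a_t-\hat z_t$. With $k_t=1-t+t/\beta$, differentiation gives $\frac d{dt}(x_t/k_t)=(\hat a_t-\hat z_t/\beta)/k_t^2$. Hence
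$$
x_0-\beta x_1=\int_0^1(\hat z_t-\beta\hat a_t)\frac{dt}{\beta k_t^2},\qquad\int_0^1\frac{dt}{\beta k_t^2}=1 .
$$
Jensen's inequality, marginal preservation, and conditional Jensen now give $\mathbb Ee^{\langle\delta,x_0-\beta x_1\rangle}\le\mathbb Ee^{\langle\delta,Z-\beta A\rangle}$.

**Part *c*.** In the coordinates of Section B.1, an Euler step for (2) that ends before time one is an Euler step for (3). The final step returns the posterior mean. Thus $T(z)=m_\lambda(z+v)$, with $\lambda=J-1$ and some $v=v(z)\in\lambda\mathcal A$.

By the Gibbs variational principle, the posterior (5) maximizes
$$
\rho\mapsto\mathbb E_\rho\big[\lambda\langle z,a\rangle-\tfrac12\|v-\lambda a\|^2\big]-\mathrm{KL}(\rho\|\mu).
$$
The maximum equals the log-normalizer of (5), which is at least $\Lambda(\lambda z)-\frac12\lambda^2D^2$. Dropping the two nonpositive terms shows that it is at most $\lambda\langle z,T(z)\rangle$. With (7), this gives
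$$
\Lambda(\lambda\delta)-\lambda\langle\delta,T\rangle\le\tfrac12\lambda^2D^2+\lambda\langle\xi,T-\bar a_\lambda\rangle .
$$
Lemma 2 at $s=\lambda$ bounds the exponential moment by $e^{3\lambda^2D^2}$. This proves (8) at $\beta=J-1$. ∎

### B.4 Proof of Corollary 1

For *a*, let $L$ be the sum of the two divergences. Apply the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ with $Q=\rho\otimes\nu$ and $P=\mu\otimes\gamma$. By (1), the left side of the claim is at most $L/\beta+4\beta D^2$. Minimize over $\beta>0$.

For *b*, call the failure probability $f$. Independence and (1) give $pf\,e^{\beta\tau\varepsilon}\le e^{4\beta^2D^2}$. Take $\beta=\tau\varepsilon/(8D^2)$.

For *c*, the update is that of herding (Welling, 2009), with step $\eta=8\sqrt L/D$. Applying part *a* conditionally on the past gives
$$
\mathbb E\|\delta_{i+1}\|^2\le\mathbb E\|\delta_i\|^2+8\eta D\sqrt L+\eta^2D^2=\mathbb E\|\delta_i\|^2+2\eta^2D^2 .
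$$
Sum over $i$ and use $\delta_{n+1}=\eta\sum_i(a_i^{\rm ref}-a_i)$. ∎

## C Sharpness of the Anchor Length and Particle Scale

### C.1 Technical lemmas

Let $U$ be uniform on the unit sphere of $\mathbb R^n$. Put $\mathcal M(t)=\mathbb Ee^{tU_1}$, $g=\log\mathcal M$ and $\psi=g'$. The following bounds are classical (Amos, 1974), and we include a proof.

**Lemma 4.** On $t>0$, the function $\psi$ is nondecreasing with values in $[0,1]$, and
$$
1-\psi(t)^2\le\frac{n\psi(t)}t,\qquad\frac t{n+t}\le\psi(t)\le\frac tn .
$$
Consequently, $\frac{t^2}{2n}-\frac{t^3}{3n^2}\le g(t)\le\frac{t^2}{2n}$.

*Proof.* The first assertion holds because $g$ is even and convex and $|U_1|\le1$. The moments of $U_1$ give $\mathcal M(t)=\sum_kc_kt^{2k}$, with $c_k=(2k+2)(n+2k)c_{k+1}$. Therefore $\psi(t)/t$ is the mean of $1/(n+2k)$ under weights proportional to $c_kt^{2k}$. This mean is at most $1/n$. Its derivative in $\log t$ is $2\,\mathrm{Cov}(k,1/(n+2k))\le0$, so $\psi'\le\psi/t$.

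The recursion also gives $\mathcal M''+(n-1)\mathcal M'/t=\mathcal M$. Hence
$$
1-\psi^2=\psi'+(n-1)\psi/t\le n\psi/t .
$$
Since $1-\psi\le1-\psi^2$, we obtain $\psi\ge t/(n+t)\ge t/n-t^2/n^2$. Integration gives the bounds on $g$. ∎

All three examples come from one family on $\mathbb R\times\mathbb R^n$. For $\varepsilon\in(0,1]$ and $\omega\ge0$, put mass $1/(1+e^\omega)$ at the origin, and give the remaining mass to the law of $(\varepsilon,U)$. The support has diameter $2$.

Write $y_\lambda=(x,w)$ and $r=\|w\|$, with initial values $x_0$ and $r_0$. The posterior probability $q$ of the sphere has log-odds
$$
\ell=\omega+\lambda\varepsilon x-\tfrac12\lambda^2(1+\varepsilon^2)+g(\lambda r).\tag{9}
$$
Equation (3) preserves the direction of $w$ and reads $x'=\varepsilon q$, $r'=q\,\psi(\lambda r)$. In particular, $x$ and $r$ are nondecreasing.

**Lemma 5 (Capture by the sphere).** Let $\vartheta\ge1$. Suppose that at some time $\lambda_1>0$,
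$$
r\ge\sqrt n,\qquad\ell\ge\vartheta\lambda_1,\qquad\varepsilon x+\psi(\lambda_1r)(r-n/r)\ge2\vartheta .
$$
Then the trajectory decodes to the sphere.

*Proof.* Differentiating (9), and using Lemma 4 and $1-q\le e^{-\ell}$,
$$
\begin{aligned}
\ell'&=\varepsilon x+r\psi-\lambda(1-\psi^2)-\lambda(1-q)(\varepsilon^2+\psi^2)\\
&\ge\varepsilon x+\psi\cdot(r-n/r)-2\lambda e^{-\ell},
\end{aligned}
$$
where $\psi=\psi(\lambda r)$. The sum of the first two terms in the last line is nondecreasing after $\lambda_1$. Whenever $\ell=\vartheta\lambda$ at such a time, we therefore have $\ell'\ge2\vartheta-2/(e\vartheta)>\vartheta$. Thus $\ell\ge\vartheta\lambda$ for all $\lambda\ge\lambda_1$. It follows that $q\to1$, $x/\lambda\to\varepsilon$ and $r/\lambda\to1$. ∎

### C.2 Proof of Theorem 2

**Part *a*.** Take $\omega=120n$ and the direction $(-1,0)$. The origin has advantage $\varepsilon$, and its mass lies in the stated range. The hypothesis implies $\|\delta\|\le\sqrt n/(2\varepsilon)$. Except with probability $e^{-cn}$,
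$$
\varepsilon x_0\ge-\sqrt n\qquad\text{and}\qquad r_0\ge\sqrt n/2 .
$$
The first bound is a Gaussian tail estimate. For the second, project $w$ onto a hyperplane orthogonal to the last $n$ coordinates of $\delta$, and use the lower tail of $\chi^2_{n-1}$.

Set $\lambda_1=10\sqrt n$. For $\lambda\le\lambda_1$, equation (9) gives $\ell\ge120n-10n-100n=10n$, so $q\ge1/2$. On $[\sqrt n,\lambda_1]$ we have $\psi(\lambda r)\ge1/3$, and hence $r'\ge1/6$. At time $\lambda_1$, therefore, $r\ge2\sqrt n$ and
$$
\varepsilon x+\psi(\lambda_1r)(r-n/r)\ge-\sqrt n+\tfrac{20}{21}\cdot\tfrac32\sqrt n=\tfrac37\sqrt n .
$$
For $n\ge25$, Lemma 5 applies with $\vartheta=\sqrt n/5$.

**Part *b*.** Take $n=d-1$, $\omega=0$, and
$$
\kappa=\tfrac12\min\{1,|\sigma^2-1|\},\qquad\varepsilon=\sqrt\kappa/2,\qquad\eta=\kappa/16 .
$$
Let $\|\delta\|\le\eta^2\sqrt n/2$. By Gaussian concentration, except with probability $e^{-cd}$ for some $c=c(\sigma)>0$, we have $|x_0|\le\eta^2\sqrt n$ and
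$$
r_0^2\le(1-\kappa)n\ \text{ if }\sigma<1,\qquad r_0^2\ge(1+\kappa)n\ \text{ if }\sigma>1 .
$$

*Case $\sigma<1$.* As long as $r^2\le(1-\kappa/2)n$, the bounds $x\le x_0+\lambda\varepsilon$ and $g(t)\le t^2/(2n)$ give
$$
\ell\le\lambda\eta^2\sqrt n-\kappa\lambda^2/8 .
$$
For $\lambda\ge\eta\sqrt n$, this is at most $-\kappa\lambda^2/16$. Up to the first exit from the stated range of $r$, we thus have
$$
\int q\,d\lambda\le\eta\sqrt n+4/\sqrt\kappa .
$$
An exit requires $r$ to increase by at least $\kappa\sqrt n/4$. Since $r'\le q$, this is impossible for large $n$. Hence $\int_0^\infty q\,d\lambda<\infty$ and $T=0$.

This argument applies to every point of the convex set $\{|x|\le\eta^2\sqrt n,\ \|w\|^2\le(1-\kappa)n\}$, which contains $\delta$. A union bound over the $M$ particles proves the convex-hull statement.

*Case $\sigma>1$.* Set $\lambda_1=\eta\sqrt n$. At that time, monotonicity of $g$ and Lemma 4 give
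$$
g(\lambda_1r)\ge g\big(\eta n\sqrt{1+\kappa}\big)\ge\eta^2n\big(\tfrac{1+\kappa}2-\eta\big).
$$
Substituting in (9), we get $\ell\ge\eta^2n(3\kappa/8-2\eta)=4\eta^3n$. Moreover, $\psi(\lambda_1r)\ge\eta/2$ and $r-n/r\ge\kappa\sqrt n/2$, so
$$
\varepsilon x+\psi(\lambda_1r)(r-n/r)\ge3\eta^2\sqrt n .
$$
For large $n$, Lemma 5 applies with $\vartheta=\eta^2\sqrt n$.

**Part *c*.** Take $n=1$, $\omega=0$, $\varepsilon=1/2$ and $u=(1,0)$. From $z=\tau u$, we have $r\equiv0$ and
$$
\ell\le\lambda\varepsilon\tau-\tfrac12\lambda^2(1-\varepsilon^2)\to-\infty .
$$
Thus $T(z)=0$, whereas the base mean in direction $u$ is $1/4$. ∎

## D Regret Without Coverage

The concentration argument follows Jin et al. (2020). The steering inequality replaces their exact maximization over actions. The Gaussian particles make the value class Lipschitz even when the decoder is discontinuous.

Let $V_W(s)$ be the expected score of $\mathrm{Select}(W,s)$. Write $V_h^k=V_{W_h^k}$, with $V_{H+1}^k=0$, and set $Q_h^k=r_h+P_hV_{h+1}^k$. The function $Q_h^k$ is nonnegative and affine in the action.

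### D.1 Technical lemmas

We use two results of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $\|\phi_i\|\le1$ and $\Sigma_k=I+\sum_{i<k}\phi_i\phi_i^\top$. The elliptical potential bound gives
$$
\sum_{k\le K}\|\phi_k\|_{\Sigma_k^{-1}}\le\sqrt{2Kd_\phi\log(1+K)}.\tag{10}
$$
If the $\phi_i$ are predictable and the $\zeta_i$ are martingale differences bounded by $H$, then with probability at least $1-\alpha'$, for all $k\le K$,
$$
\Big\|\sum_{i<k}\phi_i\zeta_i\Big\|_{\Sigma_k^{-1}}^2\le H^2\big(d_\phi\log(1+K)+2\log(1/\alpha')\big).\tag{11}
$$

**Lemma 6 (Confidence).** With probability at least $1-\alpha/2$, for all $k,h,s$ and $a\in\mathcal A_s$,
$$
|\langle w_h^k,\phi(s,a)\rangle-Q_h^k(s,a)|\le b\,\|\phi(s,a)\|_{(\Sigma_h^k)^{-1}} .
$$

*Proof.* Fix $k$ and $h$, and abbreviate $V=V_{h+1}^k$ and $\Sigma=\Sigma_h^k$. Then $Q_h^k=\langle\bar w,\phi\rangle$, where $\bar w=\theta_h+\int V\,d\Psi_h$ has norm at most $2H\sqrt{d_\phi}$. Define
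$$
\zeta_i=V(s_{h+1}^i)-P_hV(s_h^i,a_h^i),\qquad\zeta_i'=Y^i-V(s_{h+1}^i).
$$
The regression formula gives
$$
\|w_h^k-\bar w\|_\Sigma\le2H\sqrt{d_\phi}+\Big\|\sum_{i<k}\phi_h^i\zeta_i\Big\|_{\Sigma^{-1}}+\Big\|\sum_{i<k}\phi_h^i\zeta_i'\Big\|_{\Sigma^{-1}}.\tag{12}
$$
Conditionally on everything before the fresh calls, the $\zeta_i'$ are independent and centered. Apply (11) with $\alpha'=\alpha/(4KH)$. With probability at least $1-\alpha/4$, the last term is $O(H\sqrt{d_\phi\iota})$ for all $k,h$.

For the middle term, we cover the possible functions $V$. Every vector in every $W_h^k$ has norm at most $R=2HK+b\sqrt{d_\phi}$. Suppose corresponding vectors of $W$ and $W'$ differ by at most $\eta$. With the decoded actions fixed, the scores differ by at most $\eta$. By Pinsker's inequality, the joint laws of the $2d_\phi$ latents differ by at most $\tau G\eta\sqrt{d_\phi}$ in total variation. Hence
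$$
\|V_W-V_{W'}\|_\infty\le\eta\big(1+H\tau G\sqrt{d_\phi}\big).
$$
Choose $\eta$ to make this bound equal to $1/K$. The possible $W$ admit an $\eta$-net of size at most $(1+2R/\eta)^{2d_\phi^2}$, whose logarithm is $O(d_\phi^2(\iota+\log C_0))$. Apply (11) to every net point and every $h$, with total failure probability $\alpha/4$. Passing from a net point to $V$ changes the middle term by at most $2$.

Thus (12) is $O(d_\phi H\sqrt{\iota+\log C_0})$, which is at most $b$ for a sufficiently large universal $C_0$. Cauchy–Schwarz completes the proof. ∎

**Lemma 7 (Approximate optimism).** On the event of Lemma 6, for all $k$ and $\pi$,
$$
V_1^\pi(s_1)-V_1^k(s_1)\le\frac1\tau\Big(\frac{L(\pi)+H}\beta+4\beta HD^2\Big).
$$

*Proof.* Fix $k,h,s$. Let $\bar a$ be the mean of $\pi_h(\cdot\mid s)$, and let $L_h(s)$ be the divergence of this law from $\mu_s$. For any feature vector $\phi$,
$$
\max_c\langle w_c,\phi\rangle=\langle w_h^k,\phi\rangle+b\sqrt{d_\phi}\,\|(\Sigma_h^k)^{-1/2}\phi\|_\infty\ge\langle w_h^k,\phi\rangle+b\|\phi\|_{(\Sigma_h^k)^{-1}} .
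$$
By Lemma 6, some $c$ satisfies $\langle w_c,\phi(s,\bar a)\rangle\ge Q_h^k(s,\bar a)$. Let $\delta=\tau B(s)^\top w_c$ and $X=\langle\delta,\bar a-T_s(\delta+\xi_c)\rangle$. Since the features are affine, the returned score satisfies
$$
Y\ge\min\{H,Q_h^k(s,\bar a)\}-X_+/\tau .
$$
Donsker–Varadhan gives $\beta\langle\delta,\bar a\rangle\le\Lambda(\beta\delta)+L_h(s)$, with $\Lambda$ computed for $\mu_s$. By (8), $\mathbb Ee^{\beta X}\le e^{L_h(s)+4\beta^2D^2}$. Jensen's inequality now gives
$$
\frac{\mathbb EX_+}\tau\le\frac{\log(1+\mathbb Ee^{\beta X})}{\tau\beta}\le\Gamma_h(s):=\frac1\tau\Big(\frac{L_h(s)+1}\beta+4\beta D^2\Big).
$$
Since $Q_h^k$ is affine in the action, we conclude that
$$
V_h^k(s)\ge\min\big\{H,\ \mathbb E_{a\sim\pi_h(\cdot\mid s)}(r_h+P_hV_{h+1}^k)(s,a)\big\}-\Gamma_h(s).
$$
Because $V_h^\pi\le H$, backward induction yields $V_1^k(s_1)\ge V_1^\pi(s_1)-\mathbb E^\pi\sum_h\Gamma_h(s_h)$. ∎

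### D.2 Proof of Theorem 3

Let $Y_h^k$ be the score of the executed action. Lemma 6, the definition of $W_h^k$, and $Q_h^k\ge0$ give
$$
Y_h^k\le Q_h^k(s_h^k,a_h^k)+2b\sqrt{d_\phi}\,\|\phi_h^k\|_{(\Sigma_h^k)^{-1}} .
$$
Telescoping over an episode,
$$
\begin{aligned}
V_1^k(s_1)-\sum_hr_h^k\le{}&\sum_h\big[V_h^k(s_h^k)-Y_h^k\big]+\sum_h\big[P_hV_{h+1}^k(s_h^k,a_h^k)-V_{h+1}^k(s_{h+1}^k)\big]\\
&+2b\sqrt{d_\phi}\sum_h\|\phi_h^k\|_{(\Sigma_h^k)^{-1}} .
\end{aligned}
$$
Over all episodes, the bracketed terms form $2KH$ martingale differences bounded by $H$. By Azuma's inequality, their sum is at most $2H\sqrt{KH\log(2/\alpha)}$ with probability at least $1-\alpha/2$. By (10), the remaining terms sum to $O(d_\phi^2H^2\iota\sqrt K)$. Adding Lemma 7 for each episode proves the regret bound.

Neither the algorithm nor the two high-probability events depends on $\pi$ or $\beta$. For exact or reflowed decoders, we may therefore take $\beta=\sqrt{(L(\pi)+H)/H}/(2D)$ separately for each $\pi$. This gives the last claim.

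Episode $k$ calls $\mathrm{Select}$ at most $Hk$ times, and each call uses $2d_\phi$ decodings. This proves the bound on decoder calls. ∎

## E The Exponential Separation

### E.1 The hard family

Let $n=d-1$, and define $p$ by $4p=\mathbb P(|U_1|\ge3/4)$, with $U$ as in Appendix C. The density of $U_1$ is proportional to $(1-t^2)^{(n-3)/2}$, so $p=e^{-\Theta(d)}$.

For a unit vector $u\in\mathbb R^d$, let $\mu_u$ put mass $p/2$ at each of $\pm u$ and spread the rest uniformly on the unit sphere of $u^\perp$. The reward is $(1+\langle u,a\rangle)/2$. Assumption 1 holds with $\phi=(1,a)/\sqrt2$, $\theta=(1,u)/\sqrt2$, and a fixed terminal state. The optimal policy plays $u$, earns reward $1$, and has $L(\pi^\star)=\log(2/p)=O(d)$.

**Lemma 8 (Uninformative latents).** If $|\langle z,u\rangle|\le\|z\|/\sqrt5$, then the decoded action has reward exactly $1/2$.

*Proof.* By symmetry, $T(0)=0$. For $z\ne0$, write $x=\langle y_\lambda,u\rangle$ and $r=\|y_\lambda-xu\|$. Initially $r>0$ and $|x|\le r/2$. All supported actions have norm one, so (3) preserves the direction of $y_\lambda-xu$ and gives
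$$
x'=\frac{p\sinh(\lambda x)}N,\qquad r'=\frac{(1-p)\mathcal M'(\lambda r)}N,\qquad N=p\cosh(\lambda x)+(1-p)\mathcal M(\lambda r).
$$
The set $\{x=0\}$ is invariant. For $x\ne0$, expanding in power series gives
$$
\frac d{d\lambda}\log\frac{|x|}r=\frac\lambda N\sum_{k\ge0}\frac{(\lambda r)^{2k}}{(2k+1)!}\Big[p\,(x/r)^{2k}-(1-p)\,\mathbb EU_1^{2k+2}\Big].
$$
Since $p\le1/4$,
$$
(1-p)\,\mathbb EU_1^{2k+2}\ge3p\,(3/4)^{2k+2}\ge p\,(3/4)^{2k}.
$$
Thus $|x|/r$ is nonincreasing whenever it is at most $3/4$, and so it stays at most $1/2$.

Moreover, $r$ is nondecreasing and $\mathcal M(\lambda r)\ge2p\,e^{3\lambda r/4}$. The posterior mass $p\cosh(\lambda x)/N$ of the two atoms therefore tends to zero. Hence $x'\to0$ and $r'\to1$, so $T(z)\in u^\perp$. ∎

### E.2 Proof of Theorem 4

For *a*, draw $u$ uniformly from the sphere. Run the learner on the constant feedback $1/2$. This produces latents $z_1,\dots,z_K$ independent of $u$. The standard spherical cap bound gives
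$$
\mathbb P\big(|\langle z_k,u\rangle|>\|z_k\|/\sqrt5\big)\le2e^{-d/10}.
$$
If $K\le e^{d/10}/4$, then with probability at least $1/2$ all these latents satisfy the hypothesis of Lemma 8. On that event, induction shows that the real run coincides with the constant-feedback run, and its regret is $K/2$. Regret is always nonnegative in this family. Its expectation is therefore at least $K/4$ on average over $u$, and hence for some $u$.

For *b*, a learner drawing at most $1/p$ base samples sees the action $u$ with probability at most $1/2$. Every other supported action has reward at most $1/2$. Its expected regret is again at least $K/4$. Choosing $c$ small enough covers both cases. ∎
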